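\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Tight Worst-Case Trade-off Between Searchlights and Search Time in Simple Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, the worst-case time in which $K$ stationary searchlights can clear a simple polygon that is visible from $g$ points. Each searchlight emits one ray and slews it at angular speed at most $\omega$. The polygon is cleared if every continuously moving target, however fast, meets a ray. We assume that the polygon is known in advance and that the positions and initial angles of the searchlights are chosen freely; positions may coincide. For every $K\ge 4g$, the worst-case time lies between $\pi g^2/(\omega K)$ and $64\pi g^2/(\omega K)$, with no dependence on the number of vertices. The upper bound comes from a new algorithm, the CFSS (Common Focus Sweep Strategy), in which fewer than $4g$ searchlights make at most one revolution each. The lower bound holds for every placement and every schedule. Thus $\Theta(g^2)$ searchlights are needed in the worst case to finish in constant time. Finally, we show that for each fixed $\epsilon>0$, a simple polygon with $n$ vertices can be cleared in constant time by $(1/3+\epsilon)n$ searchlights.
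\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a floor plan is to be checked for intruders by sensors mounted at fixed points. Each sensor is a \emph{searchlight}: it emits a single ray, which stops at the walls and can be slewed, i.e., rotated about the sensor. An intruder, or \emph{target}, moves continuously and as fast as it likes, and is noticed only when it touches a ray. Since a searchlight has a top angular speed $\omega$, a search takes time, and one may hope to shorten it by installing more searchlights. The problem we study is to
\begin{quote}
Determine how quickly $K$ well placed searchlights can guarantee the detection of every target.
\end{quote}
The searchlights must at least see the whole environment. The natural unit for $K$ is therefore the \emph{guard number} $g$, the least number of points from which the environment is visible. It is at most $\lfloor n/3\rfloor$ for a simple polygon with $n$ vertices \cite{chvatal,fisk}, but it can stay fixed while $n$ and the number $r$ of reflex vertices grow without bound.

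Searchlight scheduling goes back to Sugihara, Suzuki and Yamashita \cite{ssy}, whose recursive one way sweep strategy clears a simple polygon using any set of boundary searchlights that sees it. Yamashita, Suzuki and Kameda \cite{ysk} showed that, when time is no concern, $2g-1$ searchlights always suffice for a simple polygon and are sometimes necessary. The study of search time was begun by Obermeyer, Ganguli and Bullo \cite{ogb07}. They bounded the duration of a one way sweep with $K$ searchlights by $\frac{2\pi}{\omega}(1+r+\dots+r^{K-1})$. They also designed the Parallel Tree Sweep Strategy (PTSS), which places at most $r+1$ searchlights and takes time at most $2\pi(r+1)/\omega$, and they asked how searchlights should be placed to make a search fast. Later work gave a complete algorithm for deciding whether a schedule exists \cite{ogb11}, and showed that clearing a prescribed part of a polygon with holes is PSPACE-complete \cite{vig-partial}. In a three-dimensional version of the problem, minimizing the search time is NP-hard \cite{vm}, and two guards per reflex edge search an orthogonal polyhedron in constant time \cite{vig-3d}. In each of these time bounds, either the time or the number of searchlights grows with the number of reflex vertices or edges.

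The main contribution of this paper is to show that the guard number alone controls the worst-case search time, and to find the order of the dependence. Let $T^*(g,K)$ be the time needed by $K$ optimally placed searchlights, in the worst case over simple polygons with guard number at most $g$. Several searchlights may share a position. We prove in Theorem~\ref{thm:main} that
\[
 \frac{\pi g^2}{\omega K}\;\le\;T^*(g,K)\;\le\;\frac{64\pi g^2}{\omega K}
 \qquad\text{for all } K\ge 4g .
\]
So $\mathcal{O}(g)$ searchlights clear any such polygon in time $\mathcal{O}(g/\omega)$, however intricate its boundary, and no rule for placing them has a better worst case. For the upper bound we develop the Common Focus Sweep Strategy (CFSS, Sec.~\ref{sec:cfss}). It replaces the deep recursion of a one way sweep by a single pass in which many searchlights follow one point along the boundary. The lower bound (Sec.~\ref{sec:lower}) rests on polygons that force rays from different positions to meet along a wall, so that a distant searchlight is held to the pace of a nearby one.

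We also give two shorter results in which the number of searchlights may grow with $n$ (Sec.~\ref{sec:constant}). Every placement admitted by PTSS can be used to clear the environment in time $4\pi/\omega$, whatever the height of its tree. Moreover, for each fixed $\epsilon>0$, $(1/3+\epsilon)n$ searchlights suffice for constant time, which nearly matches the number needed just to see the polygon in the worst case.

We first fix definitions and assumptions and collect some facts on visibility. The algorithm, the lower bound and the constant time results then follow in that order.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
The environment $\EE$ is a closed simple polygon with boundary $\partial\EE$. A point $p\in\EE$ \emph{sees} $y$ if the segment $[p,y]$ lies in $\EE$, and $\VV(p)$ is the closed set of points seen by $p$. A \emph{guard set} is a finite set $G\subset\EE$ with $\bigcup_{p\in G}\VV(p)=\EE$. We call its members \emph{sites}. The \emph{guard number} of $\EE$ is the least size of a guard set. We abbreviate counterclockwise to ccw.

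The \emph{beam} from $p$ at angle $\theta$ is the intersection of $\VV(p)$ with the closed half-line leaving $p$ in direction $\theta$. It is a segment containing $p$. A point is \emph{lit} when it lies on the beam of some searchlight.

\begin{definition}[search schedule]
A \emph{schedule} of duration $T$ assigns to each searchlight a fixed position in $\EE$ and an angle that is an $\omega$-Lipschitz function from $[0,T]$ to the circle. A \emph{target} is a continuous map $e:[0,T]\to\EE$. It is \emph{detected} if $e(t)$ is lit at some time $t$. A schedule that detects every target is a \emph{search schedule}, and is said to \emph{clear} $\EE$.
\end{definition}

Since visibility sets are closed, the pairs $(y,t)$ with $y$ lit at time $t$ form a closed set. In particular, a compact path that is unlit at one instant is unlit at all nearby instants.

\subsection{Problem description and assumptions}
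Let $T(\EE,K)$ be the infimum of the durations of search schedules for $\EE$ with at most $K$ searchlights. Our problem is to
\begin{quote}
Estimate $T^*(g,K)$, the supremum of $T(\EE,K)$ over all simple polygons $\EE$ with guard number at most $g$.
\end{quote}
This formulation involves the following \emph{standing assumptions}.
\begin{enumerate}
\item The environment has no holes and is known in advance.\\
\emph{Comments:} Positions and angles are computed from a map before the search. This is more information than the distributed algorithms of \cite{ogb07} use. The lower bound holds even with this information.
\item Positions and initial angles are chosen freely, and positions may coincide.\\
\emph{Comments:} A group of $k$ searchlights at one point is a $k$-searcher in the sense of \cite{ysk}. If initial angles are prescribed, each upper bound on time grows by at most $\pi/\omega$.
\item Only slewing takes time.\\
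\emph{Comments:} As in the time bounds of \cite{ogb07}, processing and communication are not charged.
\end{enumerate}

\subsection{Bays and bearings}

\begin{definition}[bay]
A \emph{bay} is a simple polygon $R\subset\EE$ bounded by an arc of $\partial\EE$ and by the segment joining the ends of that arc. The segment is the \emph{base} of $R$, and $R^\circ$ denotes $R$ with its base removed. We parametrize the arc by $\gamma:[0,1]\to\partial\EE$, following $\partial\EE$ ccw.
\end{definition}

A path in $\EE$ cannot enter or leave $R^\circ$ without meeting the base. The polygon $\EE$ is itself a bay, with any edge as its base.

The connected components of $\EE\setminus\VV(p)$ are the \emph{pockets} of $p$. We use three standard facts about visibility in simple polygons; see, e.g., \cite{ghosh,orourke}.
\begin{itemize}
\item[(V1)] If $p$ sees both ends of a segment contained in $\EE$, then it sees the whole segment.
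\item[(V2)] A point $p$ has finitely many pockets. Each has the form $R^\circ$ for a bay $R$ whose base lies on one beam from $p$.
\item[(V3)] The points of $\partial\EE$ seen by $p$ occur around $p$ in the same cyclic order as along $\partial\EE$, up to ties between points on one beam.
\end{itemize}

\begin{definition}[bearing]
For $y\in\EE\setminus\{p\}$, the \emph{bearing} $\phi_p(y)$ is the direction from $p$ to $y$ if $p$ sees $y$. Otherwise it is the direction of the beam that contains the base of the pocket of $p$ in which $y$ lies.
\end{definition}

By (V2), $\phi_p$ is continuous, and it is constant on each pocket. By (V3), as $y$ travels once ccw around $\partial\EE$, the bearing $\phi_p(y)$ turns only ccw and makes one revolution. If $p\in\partial\EE$, this revolution includes a ccw jump across the exterior angle when $y$ passes $p$.

Now let $R$ be a bay and let $p\in\EE\setminus R^\circ$. The set $R\setminus\{p\}$ is simply connected, so we may regard $\phi_p$ as a continuous real-valued function on it. Put
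\[
 \alpha_p(s)=\phi_p(\gamma(s)),\qquad 0\le s\le 1,
\]
taking a one-sided limit if $p$ is an end of the arc. The function $\alpha_p$ is continuous and nondecreasing, and $\alpha_p(1)-\alpha_p(0)\le 2\pi$. The bay to which it refers will be clear from the context.

\begin{lemma}[Bearings in a Bay]
\label{lm:bearings}
Let $R$ be a bay, $p\in\EE\setminus R^\circ$ and $y\in R^\circ$.
\begin{enumerate}
\item If $p$ sees $y$, then the beam from $p$ through $y$ ends at a point $\gamma(s)$ with $0<s<1$, and $\phi_p(y)=\alpha_p(s)$.
\item If $y$ lies in a pocket $Q$ of $p$ and $\alpha_p(0)<\phi_p(y)<\alpha_p(1)$, then $Q\subset R^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The segment $[p,y]$ meets the base of $R$. If the beam met the base again beyond $y$, then $y$ would lie on the base. Hence the beam stays in $R^\circ$ from $y$ to its end, which is a point of $\partial\EE$. The bearing is constant along this part of the beam.

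(ii) Otherwise some path in $Q\cap R$ joins $y$ to a point $x$ of the base. As $p$ does not see $x$, (V1) shows that at least one of the segments $[x,\gamma(0)]$ and $[x,\gamma(1)]$ is entirely hidden from $p$. The bearing is constant along the path and along that segment. Thus $\phi_p(y)$ equals $\alpha_p(0)$ or $\alpha_p(1)$, a contradiction.
\end{proof}

\section{Common Focus Sweep Strategy (CFSS)}
\label{sec:cfss}

Fix any guard set $G$ of size $g$. In the one way sweep strategy of \cite{ssy}, a searchlight pauses at each of its pockets while other searchlights clear that pocket recursively. A helper may be called upon again and again to cover the same range of angles. CFSS uses this recursion only for pockets that contain a site, and it arranges that there are fewer than $2g$ of them. Every other pocket is cleared by all the sites together, without recursion.

\subsection{Positioning the searchlights}
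\label{subsec:position}
We build a rooted tree of bays. The root is $\EE$, with an arbitrary edge as its base. A bay $R$ of the tree is \emph{occupied} if it is the root or if $R^\circ$ contains a site, and \emph{empty} otherwise. Empty bays are leaves. In each occupied bay $R$ we choose a point $z$ of the base, called its \emph{pivot}. Since $z$ sees the whole base, every pocket of $z$ that meets $R$ lies in $R^\circ$. The bays of these pockets are the children of $R$. Their arcs are nonoverlapping subarcs of the arc of $R$.

The pivot is chosen by the first applicable rule below.
\begin{itemize}
\item[(a)] If $R$ is the root, let $z$ be the midpoint of the base.
\item[(b)] If a site in $R^\circ$ sees some point of the base, let $z$ be such a point.
\item[(c)] Otherwise choose $y\in R$ that is seen both by a site $q\in R^\circ$ and by a site $p\notin R^\circ$. Let $z$ be a point where $[p,y]$ meets the base.
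\end{itemize}
To see that $y$ exists in rule (c), consider the part of $R$ seen by the sites in $R^\circ$ and the part seen by the other sites. These two closed sets cover $R$. The first is nonempty, and the second contains the base. Since $R$ is connected, they intersect.

This tree is a relative of the window partition of \cite{suri} and of the deployment used for PTSS in \cite{ogb07}. The count that follows is the same as the bound of \cite{ysk}.

\begin{lemma}[Number of Pivots]
\label{lm:pivots}
The tree is finite and has at most $2g-1$ occupied bays.
\end{lemma}
\begin{proof}
Charge the root to a site that sees its pivot. Charge each bay $R$ of type (b) to a site in $R^\circ$ that sees its pivot. In both cases the charged site lies in no pocket of the pivot, so no descendant is charged to it. If neither of two bays descends from the other, their sets $R^\circ$ are disjoint. Hence no site is charged twice, and at most $g-1$ bays have type (b).

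Let $R$ have type (c). Its pivot $z$ sees $y$ but does not see $q$. So $q$ lies in a pocket of $z$, and $[q,y]$ meets the base of that pocket. The corresponding child of $R$ has type (b). It follows that at most $g-1$ bays have type (c). Finally, each bay has finitely many children by (V2).
\end{proof}

For each occupied bay we put one searchlight, its \emph{sweeper}, at the pivot. At each site we put two searchlights, a \emph{tracker} and a \emph{backstop}. The total is at most $4g-1$.

\subsection{The schedule}
Pseudocode is given in Tab.~\ref{tab:cfss}. An occupied bay is crossed once by its sweeper, which pauses on the base of each child while that child is treated.

For an empty bay $R$, choose $0=s_0<s_1<\dots<s_m=1$ so that, for every site $p$ and every $k$, the subarc $\{\gamma(s):s_{k-1}<s<s_k\}$ is either entirely seen by $p$ or entirely hidden from $p$. This is possible by (V2). Think of a point, the \emph{focus}, that visits $\gamma(s_0),\dots,\gamma(s_m)$ in turn. Every tracker follows the bearing of the focus, whether or not it can see the focus. Every backstop waits at the bearing of $\gamma(1)$.

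\begin{table}[ht]
\caption{Common Focus Sweep Strategy}
\label{tab:cfss}
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{tabular}{@{}lp{0.8\linewidth}@{}}
\textbf{Name:} & CFSS\\
\textbf{Goal:} & Clear $\EE$ with at most one revolution per searchlight.\\
\textbf{Assumes:} & Searchlights are positioned as in Sec.~\ref{subsec:position}. Each sweeper starts at the angle $\alpha_z(0)$ of its bay, and every other searchlight at the first angle requested of it. All slewing is ccw, and an instruction begins only when the previous one is complete.
\end{tabular}

\medskip\hrule\medskip
Execute SWEEP$(\EE)$.

\medskip
\textbf{SWEEP}$(R)$, for an occupied bay $R$ with pivot $z$

\quad 1: for each child $R'$ of $R$, in order along the arc of $R$:

\quad 2: \qquad slew the sweeper of $R$ to the bearing of the base of $R'$

\quad 3: \qquad execute SWEEP$(R')$ if $R'$ is occupied, and FOCUS$(R')$ otherwise

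\quad 4: slew the sweeper of $R$ to $\alpha_z(1)$

\medskip
\textbf{FOCUS}$(R)$, for an empty bay $R$

\quad 1: at every site $p$, slew the tracker to $\alpha_p(0)$ and the backstop to $\alpha_p(1)$

\quad 2: for $k=1,\dots,m$:

\quad 3: \qquad at every site $p$, slew the tracker to $\alpha_p(s_k)$
\end{minipage}}
\end{center}
\end{table}

The reason FOCUS works is that a target cannot shake off all the sites at once. A target lying between the tracker and the backstop of one site can leave that site's view by entering a pocket. However, the focus has not yet entered this pocket, so any site that looks into it still has the target ahead of its own tracker.

\begin{lemma}[Clearing an Empty Bay]
\label{lm:focus}
Let $R$ be an empty bay. Every target that stays in $R^\circ$ throughout \textup{FOCUS}$(R)$ is detected.
\end{lemma}
\begin{proof}
Suppose $e$ is such a target and is not detected. Let $[t_0,t_1]$ be the time spent in lines 2--3, and let $\theta_p(t)\in[\alpha_p(0),\alpha_p(1)]$ be the angle of the tracker at site $p$. Say that $p$ \emph{covers} the target at time $t$ if
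\[
 e(t)\in\VV(p)\quad\text{and}\quad \phi_p(e(t))\ge\theta_p(t).
\]
Some site sees $e(t_0)$, and by Lemma~\ref{lm:bearings}(i) it covers the target at time $t_0$. The times at which the target is covered form a closed set. Let $t^*$ be the last of them, and let $p$ cover the target at $t^*$. Lemma~\ref{lm:bearings}(i) gives $\phi_p(e(t^*))\le\alpha_p(1)$. Since neither searchlight at $p$ detects the target, the strict inequalities
\begin{equation}
\label{eq:between}
 \theta_p(t)<\phi_p(e(t))<\alpha_p(1)
\end{equation}
hold at $t=t^*$. In particular $t^*<t_1$, and by continuity \eqref{eq:between} still holds at some $t\in(t^*,t_1]$. Fix such a $t$ and put $y=e(t)$. Let $k$ be the current index in line 2, so that
\[
 \alpha_q(s_{k-1})\le\theta_q(t)\le\alpha_q(s_k)\qquad\text{for every site } q.
\]

As $p$ does not cover the target at time $t$, the point $y$ lies in a pocket $Q$ of $p$. By \eqref{eq:between} and Lemma~\ref{lm:bearings}(ii) we have $Q\subset R^\circ$, so $Q$ contains no site. Let $q$ be a site that sees $y$, and let $\gamma(s)$ be the end of the beam from $q$ through $y$. Since $q\notin Q$, the segment $[q,y]$ contains a point seen by $p$. By (V1), the segment $[y,\gamma(s)]$ then contains no point seen by $p$. Hence this segment lies in $Q$, and
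\[
 \alpha_p(s)=\phi_p(y)>\theta_p(t)\ge\alpha_p(s_{k-1}).
\]
This gives $s>s_{k-1}$. If $s<s_k$, the $k$th subarc would be entirely hidden from $p$. Then $\alpha_p$ would be constant on $[s_{k-1},s_k]$, contrary to the same inequality. Therefore $s\ge s_k$, and
\[
 \phi_q(y)=\alpha_q(s)\ge\alpha_q(s_k)\ge\theta_q(t).
\]
So $q$ covers the target at time $t>t^*$, a contradiction.
\end{proof}

\begin{theorem}[Correctness of CFSS]
\label{thm:cfss}
Let $\EE$ be a simple polygon and $G$ a guard set. If searchlights are positioned as in Sec.~\ref{subsec:position} and operate under CFSS, then every target is detected.
\end{theorem}
\begin{proof}
We show, by induction from the leaves, that a target staying in an occupied bay $R$ throughout SWEEP$(R)$ is detected. The theorem is the case $R=\EE$.

Let $z$ be the pivot of $R$. On $R\setminus\{z\}$ the function $\phi_z$ takes values in $[\alpha_z(0),\alpha_z(1)]$. For points of $R^\circ$ seen by $z$ this is Lemma~\ref{lm:bearings}(i). A pocket of $z$ in $R$ contains points of the arc and shares their bearing. On the base, $\phi_z$ equals $\alpha_z(0)$ or $\alpha_z(1)$.

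Suppose $e$ stays in $R$ and is not detected. Then it avoids $z$, so $\phi_z(e(t))$ is continuous. The angle $\theta(t)$ of the sweeper increases from $\alpha_z(0)$ to $\alpha_z(1)$, so $\phi_z(e(t'))=\theta(t')$ at some time $t'$. The point $e(t')$ is unlit and hence hidden from $z$. It therefore lies in $(R')^\circ$ for a child $R'$ whose base has bearing $\theta(t')$.

The times at which the sweeper has this angle form an interval. This interval contains $t'$ and the entire treatment of $R'$ in line 3. The base of $R'$ is lit throughout the interval, so the target stays in $(R')^\circ$. It is then detected, by Lemma~\ref{lm:focus} if $R'$ is empty and by induction otherwise. This is a contradiction.
\end{proof}

Neither proof uses the speeds of the searchlights. CFSS thus tolerates arbitrary delays and unequal speeds, and needs no common clock. Once the angles have been distributed, the agents need only tell each other when they have completed an instruction.

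\begin{lemma}[CFSS Time to Clear Environment]
\label{lm:time}
Under CFSS, each of the at most $4g-1$ searchlights slews through a total angle of at most $2\pi$. If all slewing is done at speed $\omega$, the duration is less than $8\pi g/\omega$.
\end{lemma}
\begin{proof}
A sweeper slews through $\alpha_z(1)-\alpha_z(0)\le2\pi$. The tree is traversed depth first, with children taken in boundary order. The empty bays, whose arcs do not overlap, are therefore treated in ccw order along $\partial\EE$. So the angles requested of a tracker or backstop at $p$ are values of $\phi_p$ taken in order during one ccw trip around $\partial\EE$. By (V3), they require at most one revolution. At every moment some searchlight is slewing at speed $\omega$, so the duration is at most $2\pi(4g-1)/\omega$.
\end{proof}

\subsection{Exchanging searchlights for time}
It is known that a search schedule run backwards is again a search schedule; see, e.g., \cite{vig-partial}. The same idea lets us run different portions of a schedule simultaneously.

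\begin{lemma}[Folding a Schedule]
\label{lm:fold}
If $K$ searchlights clear $\EE$ in time $T$, then for every integer $c\ge1$, $cK$ searchlights clear $\EE$ in time $T/c$.
\end{lemma}
\begin{proof}
Put $\tau=T/c$, and let $\rho(t)$ be the distance from $t$ to the nearest even multiple of $\tau$. The continuous map $\rho$ sends each interval $[(k-1)\tau,k\tau]$ isometrically onto $[0,\tau]$. Take $c$ copies of the searchlights. At time $u\in[0,\tau]$, give the $k$th copy the angles that the original schedule has at the time $t\in[(k-1)\tau,k\tau]$ with $\rho(t)=u$. If a target $e$ escaped all the copies, then the target $e\circ\rho$ would escape the original schedule.
\end{proof}

\section{A Lower Bound for Arbitrary Positions}
\label{sec:lower}

In CFSS each searchlight slews for only a constant time and waits for the rest. One might hope to remove the waiting by better positioning. We show that in the worst case this cannot be done.

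\begin{theorem}[Lower Bound on Time to Clear]
\label{thm:lower}
Let $g,K\ge1$ be integers and let $0<T<\pi g^2/(\omega K)$. There is a simple polygon with guard number at most $g$ that no $K$ searchlights, wherever they are placed, can clear in time $T$.
\end{theorem}

The polygon is a rectangle with many tiny niches in one wall. A typical niche has two hiding places, one facing a nearby site and one facing another site. A target can shuttle between the two unless beams from both sites arrive at nearly the same time, or another beam blocks its way. With enough niches, there are too few beams for blocking to help. Thin spikes aimed at prescribed points are a familiar device in art gallery problems; see, e.g., \cite{bhn}.

\subsection{The environments}
Choose $0<d<1$ so small that $\psi=2\arctan\frac1{2d}$ satisfies
\begin{equation}
\label{eq:psi}
 \psi g^2>\omega KT .
\end{equation}
Start from the rectangle $[0,g]\times[-1,0]$, and call its top side the \emph{wall}. For $j=1,\dots,g$, let $q_j=(j-\frac12,-d)$, and let $I_j$ be the open segment of the wall between $(j-1,0)$ and $(j,0)$. The segment $I_j$ subtends the angle $\psi$ at $q_j$.

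Given an integer $M\ge1$, put $\delta=1/(4g^2M)$. For a point $x$ of the wall, the \emph{spike at $x$ facing $q_i$} is the triangle with apex $x+\delta(x-q_i)$ whose opposite side is the segment of the wall of length $2\delta^2$ centered at $x$. Divide each $I_j$ into $gM$ equal segments and label their midpoints $1,\dots,g,1,\dots,g,\dots$ from left to right. At a midpoint of $I_j$ with label $i$, attach the spike facing $q_j$ and the spike facing $q_i$. The part of their union strictly above the wall is a \emph{niche of type $(j,i)$}. If $i=j$, the two spikes coincide. Let $\EE_M$ be the rectangle together with all the spikes.

Each niche extends horizontally at most $g\delta=1/(4gM)$ from its midpoint. So the niches are pairwise separated and $\EE_M$ is a simple polygon. It has the following properties.
\begin{itemize}
\item[(N1)] The sites $q_1,\dots,q_g$ form a guard set. Indeed, each of them sees the rectangle. Also $q_i$ lies in the cone spanned at its apex by any spike facing $q_i$, and so sees that spike.
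\item[(N2)] Every point that sees an apex lies in this cone, because $\EE_M$ coincides with the spike near the apex. The angles of these cones tend to $0$ uniformly as $M\to\infty$.
\item[(N3)] The apexes of a niche are joined by a path in the niche, since its spikes overlap just above the wall.
\item[(N4)] A beam meets at most one niche, since the part of a segment strictly above the wall is connected.
\end{itemize}

Suppose, for a contradiction, that every $\EE_M$ has a search schedule of duration $T$ with $K$ searchlights. The positions are bounded and the angles are $\omega$-Lipschitz. By the Arzel\`a--Ascoli theorem we may restrict $M$ to a subsequence along which, for each $l\in\{1,\dots,K\}$, the position of searchlight $l$ converges to a point $p^{[l]}$ and its angle converges uniformly to an $\omega$-Lipschitz function $\theta^{[l]}$. Put
\[
 L_i=\{l: p^{[l]}=q_i\}.
\]
We say that $l\in L_i$ \emph{points at} $x$ at time $t$ if $\theta^{[l]}(t)$ is the direction from $q_i$ to $x$. A point $x$ of the wall is \emph{generic} if, for each $i$, the line through $x$ and $q_i$ contains no limit position $p^{[l]}$ different from $q_i$. All but finitely many points of the wall are generic.

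\subsection{Beams must meet on the wall}

\begin{lemma}[Simultaneous Visits]
\label{lm:meet}
For all $i$ and $j$ and every generic $x\in I_j$, there is a time at which a member of $L_i$ and a member of $L_j$ both point at $x$.
\end{lemma}
\begin{proof}
For $\nu\in\{i,j\}$, let $A_\nu$ be the closed set of times at which some member of $L_\nu$ points at $x$. Suppose $A_i\cap A_j=\emptyset$. By compactness there are times $0=t_0<t_1<\dots<t_J=T$ and indices $\nu_1,\dots,\nu_J\in\{i,j\}$ such that
\begin{equation}
\label{eq:miss}
 [t_{k-1},t_k]\cap A_{\nu_k}=\emptyset,\qquad k=1,\dots,J.
\end{equation}
These choices do not depend on $M$.

For $M>KJ$, consider the $KJ+1$ niches of type $(j,i)$ in $\EE_M$ that are nearest to $x$. By (N4), one of them is met by no beam at any of the times $t_1,\dots,t_J$. Call it $N_M$. Niches of this type are spaced $1/M$ apart, so $N_M$ shrinks to $x$ as $M\to\infty$.

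Let a target spend each interval $[t_{k-1},t_k]$ at the apex of $N_M$ facing $q_{\nu_k}$, except that it runs to the other apex near time $t_k$ when necessary. The path from (N3) is unlit at time $t_k$, and hence at all nearby times, so these runs can be made without detection. The target must nevertheless be detected. Thus for some $k$, some searchlight $l$ lights the apex of $N_M$ facing $q_{\nu_k}$ at a time in $[t_{k-1},t_k]$.

Pass to a further subsequence on which $k$ and $l$ are constant and these times converge to some $t\in[t_{k-1},t_k]$. By (N2), $p^{[l]}$ lies on the line through $x$ and $q_{\nu_k}$. Since $x$ is generic, $p^{[l]}=q_{\nu_k}$. The lit apexes converge to $x$, so $l$ points at $x$ at time $t$. This contradicts \eqref{eq:miss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The sets $L_1,\dots,L_g$ are disjoint, so we can fix $i$ with $|L_i|\le K/g$. For $l\in L_i$, $1\le j\le g$ and $a\in L_j$, let $Z(l,j,a)$ be the set of times at which $l$ points at some point of $I_j$ and $a$ is the least member of $L_j$ pointing at that same point. These are Borel sets. For fixed $l$ they are pairwise disjoint, because $l$ points at no more than one point of the wall at a time. Writing $\lambda$ for Lebesgue measure, we have
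\[
 \sum_{j=1}^g\sum_{a\in L_j}\lambda(Z(l,j,a))\le T\qquad\text{for each } l\in L_i.
\]

Now fix $j$. The directions from $q_j$ to the generic points of $I_j$ form a set of measure $\psi$. By Lemma~\ref{lm:meet}, this set is covered by the images $\theta^{[a]}(Z(l,j,a))$ with $l\in L_i$ and $a\in L_j$. An $\omega$-Lipschitz map enlarges outer measure by a factor of at most $\omega$, so
\[
 \psi\le\omega\sum_{l\in L_i}\sum_{a\in L_j}\lambda(Z(l,j,a)).
\]
Summing over $j$ gives $g\psi\le\omega|L_i|T\le\omega KT/g$, contrary to \eqref{eq:psi}. Hence some $\EE_M$ cannot be cleared in time $T$. Its guard number is at most $g$ by (N1).
\end{proof}

The polygon depends on $K$ and $T$ as well as on $g$, and this argument gives no bound on its number of vertices.

\subsection{The trade-off}
Combining the two bounds gives our main result.

\begin{theorem}[Searchlights versus Time]
\label{thm:main}
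Under the standing assumptions, the following hold for every $g\ge1$.
\begin{enumerate}
\item For every $K\ge4g$,
\[
 \frac{\pi g^2}{\omega K}\le T^*(g,K)\le\frac{64\pi g^2}{\omega K}.
\]
\item For $T>0$, let $K^*$ be the least number of searchlights that suffices to clear every simple polygon with guard number at most $g$ in time $T$. Then
\[
 \max\Big\{g,\ \frac{\pi g^2}{\omega T}\Big\}\le K^*\le 4g+\frac{32\pi g^2}{\omega T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cfss} and Lemmas~\ref{lm:time} and~\ref{lm:fold}, for each integer $c\ge1$, $4gc$ searchlights suffice for time $8\pi g/(\omega c)$. For (i), take $c=\lfloor K/(4g)\rfloor\ge K/(8g)$. For (ii), take $c=\lceil 8\pi g/(\omega T)\rceil$. The lower bounds involving $\pi g^2$ follow from Theorem~\ref{thm:lower}. Finally, $K^*\ge g$ because the positions used in a search schedule must form a guard set.
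\end{proof}

\section{Positioning Searchlights for Constant Time}
\label{sec:constant}

Theorem~\ref{thm:main} shows that constant time can cost a number of searchlights quadratic in $g$. When the cost is measured against $r$ or $n$ instead, constant time is inexpensive. We give two constructions.

\subsection{Two rounds for PTSS partitions}
In a \emph{PTSS partition} \cite{ogb07}, the environment is cut by chords, called \emph{gaps}, into star-shaped cells whose adjacency graph is a rooted tree. Each cell has one searchlight, located at a point of $\partial\EE$ about which the cell is star-shaped. In a cell other than the root, this point is an end of the gap shared with the parent. Every simple polygon has such a partition with at most $r+1$ cells \cite{ogb07}. PTSS clears it in time linear in the height of the tree, but a different order of slewing makes the height irrelevant.

\begin{theorem}[Two Round Sweep]
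\label{thm:two}
The searchlights of any PTSS partition can clear the environment in time $4\pi/\omega$.
\end{theorem}
\begin{proof}
In each cell, measure directions from its searchlight so that the cell occupies an interval $[0,\beta]$ with $\beta\le2\pi$, and so that the parent gap, if any, lies at angle $0$. Call a cell even or odd according to its depth. In the first round, even searchlights rest at $0$ while odd searchlights slew from $\beta$ to $0$. In the second round, odd searchlights rest at $0$ while even searchlights slew from $0$ to $\beta$. Whenever a searchlight slews, the gaps to its children are lit.

Suppose an undetected target is in an odd cell at the end of the first round. It has been in that cell either since time $0$ or since an instant at which it was on the parent gap. At the start of this stay it was on or ahead of the beam, and at the end it is on or behind the beam. By continuity it met the beam, a contradiction.

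So an undetected target begins the second round in an even cell, on or ahead of the beam. It stays in that cell until it reaches the parent gap or the round ends. In either case it is then on or behind the beam, so it has been detected.
\end{proof}

With Lemma~\ref{lm:fold}, this gives $T(\EE,K)\le8\pi(r+1)/(\omega K)$ for all $K\ge r+1$.

\subsection{Near the art gallery bound}
The number $r+1$ can be as large as $n-2$. To approach $n/3$ we use the positions from Fisk's proof of the art gallery theorem \cite{fisk}.

\begin{lemma}[Sweeping Fans]
\label{lm:fans}
A simple polygon with a triangulation into $m$ triangles by diagonals can be cleared by $\lfloor(m+2)/3\rfloor$ searchlights in time $2\pi m/\omega$.
\end{lemma}
\begin{proof}
Properly $3$-color the $m+2$ vertices of the triangulation, and put searchlights on a smallest color class. Each triangle then has exactly one searchlight. The triangles at a searchlight form its \emph{fan}, and their sides opposite the searchlight form a path, its \emph{rim}. The fans can be listed so that each one after the first meets the union of its predecessors in exactly one rim edge. Going through the list, label the vertices along each rim by consecutive integers, in agreement with the two labels already given. The union of the rims is connected and has at most $m$ edges, so we may assume that all labels lie in $[0,m]$.

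Extend the labels to a function $f$ on the rim edges. On an edge from $u$ to $w$ with $f(w)=f(u)+1$, let $f(y)-f(u)$ be proportional to the sum of the angles that $[u,y]$ subtends at the one or two searchlights whose rims contain the edge. For the whole edge this sum is less than $2\pi$. Then extend $f$ over each fan so that it is constant in every direction from the searchlight. The resulting function is continuous on the polygon minus the searchlight positions.

At time $t$, let each searchlight aim at the point of its rim where $f$ is closest to $\omega t/(2\pi)$. Its angular speed is at most $\omega$, and every point where $f=\omega t/(2\pi)$ is lit. For a target $e$ that avoids the searchlight positions, the function $f(e(t))-\omega t/(2\pi)$ is continuous. It is nonnegative at $t=0$ and nonpositive at $t=2\pi m/\omega$. The target is detected when this function vanishes.
\end{proof}

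We now let resting searchlights divide the environment into small pieces, as Viglietta does for orthogonal polyhedra in \cite{vig-3d}.

\begin{theorem}[Constant Time Near the Art Gallery Bound]
\label{thm:third}
For every integer $b\ge1$, every simple polygon with $n$ vertices can be cleared in time $4\pi b/\omega$ by at most $(1+5/b)\,n/3$ searchlights placed at vertices, possibly several at one vertex.
\end{theorem}
\begin{proof}
Triangulate the polygon and root the dual tree at a leaf, so that each node has at most two children. While at least $2b$ nodes remain, detach a minimal rooted subtree with at least $b$ nodes. Such a subtree has at most $2b-1$ nodes. In this way $k\le n/b$ diagonals cut the polygon into $k+1$ pieces, each with fewer than $2b$ triangles.

Light each of these diagonals permanently by a searchlight at one of its ends. An undetected target is then confined to one piece. Apply Lemma~\ref{lm:fans} to all pieces at once. This takes time at most $4\pi b/\omega$, and the number of searchlights is at most
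\[
 \frac{(n-2)+2(k+1)}{3}+k=\frac{n+5k}{3}\le\Big(1+\frac5b\Big)\frac n3 . \qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have determined the worst-case trade-off between the number of freely placed searchlights and the time to clear a known simple polygon. For guard number at most $g$ and $K\ge4g$, the time is $\Theta(g^2/(\omega K))$. CFSS and folding attain this bound, and no positioning improves on it by more than a constant factor. Constant time requires $\Theta(g^2)$ searchlights in the worst case. It is also achieved by $r+1$ searchlights, and by $(1/3+\epsilon)n$ searchlights for any fixed $\epsilon>0$.

Several questions remain. A search is always possible with $2g-1$ searchlights, whereas CFSS may use $4g-1$, and we do not know whether time $\mathcal{O}(g/\omega)$ is possible in between. We have also not shown that exactly $\lfloor n/3\rfloor$ searchlights suffice for constant time. It would be useful to know how many vertices a polygon needs in order to exhibit the lower bound. Finally, the analysis of FOCUS relies on (V1), which fails in environments with holes, so the trade-off there is open.

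\end{document}
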